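# Randomization and Explicit Data in the Parametric Solution of Fractional Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Pardalos and Phillips encloses the maximum of a ratio $f/g$ by globally maximizing $f-\lambda g$ for a sequence of values $\lambda$. It is deterministic, and it updates $\lambda$ without inspecting the coefficients of the problem. We determine the worst-case cost of these two restrictions when $1\le g\le\kappa$ for a fixed $\kappa>1$ and the maximum lies in $[0,1]$. Unless NP $\subseteq$ P/poly, a deterministic polynomial time method that reads all the data can guarantee no narrower enclosure from $n$ subproblems than a method that sees only function values. This holds even if $g$ is affine and $f$ is a convex quadratic, and either the Hessian has rank one or the feasible set is a cube. Randomization does help. Random overshoots reduce the optimal deterministic width $(\Theta(1)/n)^n$ to $(\Theta(1)/(n\ln\ln n))^n$, with probability tending to one. This rate is optimal for methods that see only function values and, under the same complexity hypothesis, for polynomial time methods that read the data.

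**Key words.** Global optimization, fractional programming, randomized algorithms, computational complexity.

## 1. Introduction

Let $f$ and $g>0$ be continuous on a nonempty polytope $S$, and consider the problem of computing

$$\lambda^*=\max_{x\in S}\frac{f(x)}{g(x)}. \tag{P}$$

The approach of Dinkelbach (1967) treats $\lambda^*$ as the root of

$$M(\lambda)=\max_{x\in S}\,(f(x)-\lambda g(x)). \tag{GP}$$

Schaible (1976), Ibaraki (1983), and Pardalos and Phillips (1991) gave versions that bound $\lambda^*$ from both sides. Later accelerations include the look-ahead steps of Dadush *et al.* (2020) and, for smooth $M$, the higher order methods of Chen, Zheng and Xia (2025).

Pardalos and Phillips are particularly concerned with quadratic data. There each subproblem (GP) may be NP-hard, while the coefficients are in plain view. It would then be worth doing any polynomial amount of work to avoid one subproblem. One could run local searches, solve semidefinite relaxations, analyze the sensitivity of the last solution, or choose $\lambda$ at random. Can such work reduce the number of subproblems in the worst case?

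This paper answers the question for programs with $1\le g\le\kappa$ and $0\le\lambda^*\le1$. If NP $\not\subseteq$ P/poly, reading the data leaves the optimal deterministic error exactly unchanged, for every number $n$ of subproblems. Random choices, on the other hand, divide the error by $(\Theta(\ln\ln n))^n$, and a simple modification of Dinkelbach's algorithm achieves this. Under the same hypothesis, combining random choices with the data gives no better rate.

The closest result is that of Wang, Chen and Xia (2026), who show that the optimal error without smoothness assumptions is $(\Theta(1)/n)^n$. Their lower bound concerns deterministic methods, and it builds the objective in response to the queries. It therefore covers neither a randomized method nor a method that is given the objective in advance.

Related questions have been studied in complexity theory. Krentel (1988) counts the NP queries needed to compute optimal values. Krajíček, Pudlák and Sgall (1990) count the improved solutions that a teacher must supply to a polynomial time student. Dobzinski and Vondrák (2012) and Komargodski, Naor and Yogev (2019) convert query lower bounds for other problems into hardness results for explicit instances. Here the method keeps its solver for (GP) while it reads the instance, and the deterministic error is preserved without loss.

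## 2. Problem Formulation and Basic Properties

Fix a rational $\kappa>1$. Let $\mathcal P$ be the class of programs (P) with $1\le g\le\kappa$ on $S$ and $0\le\lambda^*\le1$. Constants, including those in $O(\cdot)$ and $o(\cdot)$, may depend on $\kappa$ but not on the program.

A *solver* assigns a maximizer of (GP) to each real $\lambda$, and a *call* is one use of the solver. A method with *budget* $n$ makes at most $n$ calls and returns an interval. It *succeeds with tolerance* $\delta$ if the interval contains $\lambda^*$ and has length at most $\delta$. A guarantee must hold for every program in the class and every solver. Both are fixed before any random choices are made.

A method is *blind* if it sees only the pairs $(f(x),g(x))$ at the returned points. Its computing time is unrestricted. Let $W_n$ be the infimum of the tolerances guaranteed on $\mathcal P$ by deterministic blind methods with budget $n$.

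The function $M$ is convex, has slopes in $[-\kappa,-1]$, and vanishes at $\lambda^*$. Hence

$$|\mu-\lambda^*|\le|M(\mu)|\le\kappa|\mu-\lambda^*|. \tag{1}$$

If a call at $\mu$ returns $x$, then

$$\frac{f(x)}{g(x)}=\mu+\frac{M(\mu)}{g(x)}\le\lambda^*\le\mu+\max\{M(\mu),0\}, \tag{2}$$

and this enclosure has length at most $|M(\mu)|$.

THEOREM 1 (Wang, Chen and Xia 2026). *There are $c,C>0$ such that $(c/n)^n\le W_n\le(C/n)^n$ for all large $n$.*

Their normalization differs slightly from ours, so we indicate both proofs. Dinkelbach's iterates from $\lambda=0$ have values $M_i$ and denominators $g_i$ satisfying

$$M_{i+1}/M_i\le1-g_{i+1}/g_i\le g_i-g_{i+1}$$

(Radzik, 1992). The upper bound follows from (2) and the arithmetic–geometric mean inequality. The lower bound is recovered at the end of Section 4.

For $d>0$, let $\Phi(d)$ be the supremum of $\lambda^*-f(x)/g(x)$ over all $x$ that solve (GP) at some parameter within $d$ of $\lambda^*$. The next estimate is close to inequality (14) of Wang, Chen and Xia (2026).

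LEMMA 1. $\displaystyle\sum_{r\in\mathbb Z}2^r\Phi(2^{-r})\le2(\kappa-1)$.

*Proof.* Let $x$ solve (GP) at $\lambda^*+\sigma e$, where $\sigma=\pm1$ and $0\le e\le d$. The function

$$h(t)=M(\lambda^*+\sigma t)-f(x)+(\lambda^*+\sigma t)g(x)$$

is convex and nonnegative, and $h(e)=0$. Thus $h(2d)\ge2h(d)$, and

$$\lambda^*-\frac{f(x)}{g(x)}\le h(0)\le h(2d)-2h(d)+h(0)=M(\lambda^*+2\sigma d)-2M(\lambda^*+\sigma d).$$

The last expression is nonnegative for both signs. With $\chi(t)=(M(\lambda^*+t)+M(\lambda^*-t))/t$, we get $\Phi(d)/d\le2(\chi(2d)-\chi(d))$. The sum telescopes, and $0\le\chi\le\kappa-1$. □

## 3. A Randomized Algorithm and Its Convergence Rate

For large $n$, put

$$J=\lceil\log_2(n\ln\ln n)\rceil,\qquad w=\lceil\log_2J\rceil .$$

Then $2^J=\Theta(nw)$ and $J\le2^w<2J$. The algorithm below calls the solver slightly above the current lower bound. The scale of the overshoot shrinks by $2^J$ at each call, and it is reset when the residual falls well behind this schedule. All random draws are independent.

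Overshoot($S,f,g,n$):

1. Solve (GP) at $0$ to get $x$. Set $\lambda:=f(x)/g(x)$, $\gamma:=1$ and $p:=0$.
2. Draw $U$ uniformly from $\{0,\dots,w-1\}$ and set $q:=p-U$.
3. If $n$ calls have been made, return $[\lambda,\gamma]$. Otherwise set $q:=q+J$ and draw $Z$ with $\Pr(Z=z)=2^{-z}$, $z=1,2,\dots$. Solve (GP) at $\mu:=\lambda+Z2^{-q}$ to get $x$.
4. Set $\lambda:=\max\{\lambda,f(x)/g(x)\}$ and $\gamma:=\min\{\gamma,\mu+\max\{M(\mu),0\}\}$.
5. If $M(\mu)>2^{2w-q}$, set $p:=\lfloor-\log_2M(\mu)\rfloor$ and go to step 2. Otherwise go to step 3.

Each execution of step 2 begins a *stage*. Let $p_k$ be the value of $p$ in stage $k=0,1,\dots$. By (1), or by $\lambda^*\in[0,1]$ when $k=0$, the call preceding stage $k$ is within $2^{-p_k}$ of $\lambda^*$.

Put $\alpha_r=2^{r+J}\Phi(2^{-r})$. Lemma 1 gives

$$\sum_r\alpha_r\le\kappa2^{J+1}. \tag{3}$$

Let $H=\lceil\sqrt J\rceil$, and define the *window* of stage $k$ by

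$$V_k=\{p_k+jJ-i:\ 0\le j<H,\ 0\le i<2w\}.$$

The stage is *light* if $\sum_{r\in V_k}\alpha_r\le w^2/32$. In the next lemma the algorithm is allowed to continue beyond $n$ calls.

LEMMA 2. *For large $n$, conditional on the history before a light stage, that stage lasts at least $H$ calls with probability at least $J^{-1/4}/4$.*

*Proof.* It suffices that the first $H$ calls of the stage exceed $\lambda^*$, since such calls cause no reset. Put $q_j=p_k-U+jJ$, and let $e_j=2^{q_j}(\lambda^*-\lambda)$ just before the $j$th call. That call exceeds $\lambda^*$ exactly when its draw has the form $Z_j=\lfloor e_j\rfloor+Y_j$ with $Y_j\ge1$. Making this substitution successively for $j=1,\dots,H$ shows that the probability in question is

$$\mathbb E\,2^{-(\lfloor e_1\rfloor+\dots+\lfloor e_H\rfloor)}. \tag{4}$$

Here $U,Y_1,\dots,Y_H$ are independent, each $Y_j$ is distributed as $Z$, and the $e_j$ are computed along the substituted run.

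Let $b_0=0$ and $b_j=\lceil\log_2Y_j\rceil$. In the substituted run, call $j$ is within $2^{b_j-q_j}$ of $\lambda^*$, where call $0$ is the one preceding the stage. Therefore

$$e_{j+1}\le2^{b_j}\alpha_{q_j-b_j}.$$

Since $\mathbb E2^{b_j}\le4$, and $U$ is uniform and independent of $b_j$,

$$\mathbb E\sum_{j=0}^{H-1}2^{b_j}\alpha_{q_j-b_j}\mathbf 1_{\{b_j\le w\}}\le\frac4w\sum_{r\in V_k}\alpha_r\le\frac w8 .$$

Some $b_j$ exceeds $w$ with probability at most $H2^{-J}$. By Markov's inequality, $\sum_je_j\le w/4$ with probability at least $1/2-H2^{-J}\ge1/3$. Hence (4) is at least $2^{-w/4}/3\ge J^{-1/4}/4$. □

THEOREM 2. *On every program in $\mathcal P$ and with every solver, Overshoot returns an interval containing $\lambda^*$. There is a constant $C$ such that, with probability $1-o(1)$ as $n\to\infty$, its length is at most*

$$\left(\frac{C}{n\ln\ln n}\right)^n .$$

*Proof.* The first assertion follows from (2).

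At most $n/H+1$ of the stages begun during the first $n$ calls can last $H$ calls. By Lemma 2, the expected number of light stages is therefore $O(nJ^{-1/4})=o(n/w)$. Also, some draw $Z$ exceeds $J$ with probability at most $n2^{-J}=o(1)$. So with probability $1-o(1)$ there are at most $n/w$ light stages and every $Z\le J$. Assume both from now on.

Whenever step 3 is entered, the latest call $\mu$ satisfies

$$|\mu-\lambda^*|\le2^{2w-q}. \tag{5}$$

At the beginning of a stage this holds because $q\le p$. Otherwise it follows from (1) and the test in step 5 if $\mu\le\lambda^*$, and from $\mu-\lambda^*\le Z2^{-q}$ if $\mu>\lambda^*$.

If stage $k$ ends in a reset after $n_k$ calls, define its *loss* by

$$d_k=n_kJ-(p_{k+1}-p_k).$$

The final value of $q$ is at least $(n-1)J-w-\sum_kd_k$. By (1), (2) and (5), it suffices to prove that $\sum_kd_k=O(n)$.

*Large losses are rare.* Let $q$ and $\mu$ be the values at the last call of stage $k$. Then $d_k=q+U-p_{k+1}>2w$. Put $r=q-J-2w$. By (5), the preceding call was within $2^{-r}$ of $\lambda^*$. Since $\mu$ lies between the previous lower bound and $\lambda^*$,

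$$2^{-p_{k+1}-1}<M(\mu)\le\kappa\Phi(2^{-r}),\qquad\text{so}\qquad 2^{d_k}\le\kappa8^w\alpha_r .$$

In particular, (3) gives $d_k\le2J$ for large $n$.

Call the stage *costly* if $d_k>6w$. Then $\alpha_r>J^3/\kappa$, which by (3) holds for only $O(2^J/J^3)$ integers $r$. For each such $r$, the number $p_{k+1}=r+J+2w+U-d_k$ has $O(J)$ possible values.

If $\mu$ and $\mu'$ cause successive resets, then $\mu'\ge\mu+M(\mu)/\kappa$ by (2), and so $M(\mu')\le(1-1/\kappa)M(\mu)$. Thus $p_1\le p_2\le\cdots$, and each value occurs $O(1)$ times. It follows that there are $O(2^J/J^2)$ costly stages. Their total loss is $O(2^J/J)=o(n)$.

*There are few stages.* Call stage $k$ *regular* if stages $k,\dots,k+2H-1$ all end in resets and none is costly. The number of other stages is $O(H2^J/J^2+H)=o(n/w)$.

We claim that $V_k\cap V_l=\emptyset$ if $k$ is regular and $l>k$. If $l\ge k+2H$, then

$$p_l\ge p_k+2H(J-6w)\ge p_k+HJ,$$

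so $V_l$ lies above $V_k$. If $l<k+2H$, then $p_k-p_l$ is congruent modulo $J$ to $d_k+\dots+d_{l-1}$. This sum lies in $(2w,12Hw]$, and $12Hw<J-2w$ for large $n$. A common element of the windows would make $p_k-p_l$ congruent to an integer of absolute value less than $2w$. This proves the claim.

By (3), only $O(2^J/w^2)=O(n/w)$ regular stages can fail to be light. There are thus $O(n/w)$ stages in all. Each stage that is not costly loses at most $6w$, so $\sum_kd_k=O(n)$. □

Replacing $Z$ by $\min\{Z,J\}$ changes the run with probability $o(1)$. The same is true if $U$ is generated from $O(\log n)$ fair bits with total variation error at most $n^{-2}$. With these changes the work outside the solver is polynomial in $n$ and the lengths of the returned values.

## 4. Lower Bounds on the Error

The rate of Theorem 2 is optimal for blind methods. The proof uses a program whose optimal value has random digits, which successive calls uncover in blocks.

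THEOREM 3. *There are $c>0$ and $\varepsilon_n\to0$ with the following property for large $n$. For every randomized blind method with budget $n$, there are a linear fractional program in $\mathcal P$ and a solver on which it succeeds with tolerance $(c/(n\ln\ln n))^n$ with probability at most $\varepsilon_n$.*

*Proof.* Put

$$k=\lceil2\log_2\log_2n\rceil,\qquad G=4n(k+1),\qquad\tau=(\kappa-1)/G .$$

Let $K$ be the least integer with $8^K\ge4(1+\kappa/\tau)$, and put $B=K+2$ and $m=2nB$. Then $8^B=\Theta(n(k+1))$, and $k\le K$ for large $n$. Call the integers $jB+i$ with $j\ge0$ and $0\le i\le k$ *marked*. Let $\nu(p)$ count the marked integers in $(p,m]$, so that $\nu(0)=G/2$.

Draw $a_1,a_2,\dots$ independently and uniformly from $\{0,1,2,3\}$, and put $\rho_p=\sum_{i\le p}a_i8^{-i}$. For each marked $p\le m$, the points of *level* $p$ are

$$(u,v)=(\rho_pv,\,v),\qquad v=\tfrac12(1+\kappa)\pm\tau\nu(p). \tag{6}$$

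Let $S$ be the convex hull of these points, with $f=u$ and $g=v$. This program is in $\mathcal P$, and $\lambda^*=\rho_m$. The solver returns a maximizing point (6), breaking ties by a fixed order on levels and signs. We even allow it to report the level $p$, the sign, and $a_1,\dots,a_p$.

Two digit strings that first differ in place $i$ have values at least $\frac47 8^{-i}$ apart. Consequently, for $i\le m$,

$$\text{strings of length } m \text{ whose values are within }\tfrac128^{-i}\text{ agree in their first } i \text{ digits.} \tag{7}$$

*What one call reveals.* The better point of level $p$ has objective value

$$h_p=\tfrac12(1+\kappa)(\rho_p-\lambda)+\tau\nu(p)|\rho_p-\lambda|$$

in (GP). This expression is $\kappa$-Lipschitz in $\rho_p$. For levels $p'>p$ it follows that

$$h_{p'}\le h_p-\tau|\rho_p-\lambda|+\kappa8^{-p}.$$

So an answer of level greater than $p$ requires

$$|\lambda-\lambda^*|\le(1+\kappa/\tau)8^{-p}\le\tfrac148^{-(p-K)} .$$

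Let $\hat a$ be a string of length $m$ whose value is nearest to $\lambda$, extended by zeros. By (7), such an answer requires $\hat a$ and $a$ to agree in their first $p-K$ digits.

Fix the random choices of the method, and assume that it makes exactly $n$ calls. We expose an initial segment of $a$ after each call, starting with length $\pi_0=0$. At call $t$, expose new digits until the first new disagreement with $\hat a$, in place $\pi_{t-1}+Y_t$. Then continue to $\pi_t$, the least marked integer that is at least $\pi_{t-1}+Y_t+K$.

No level above $\pi_t$ maximizes (GP), so the answer is determined by the exposed digits. The unexposed digits remain independent and uniform. The $Y_t$ are independent, with $\Pr(Y_t>y)=4^{-y}$ for integers $y\ge0$.

*Progress in $n$ calls.* Write $\pi_t=j_tB+i_t$ with $0\le i_t\le k$. Then $\pi_t$ is the least marked integer that is at least

$$(j_{t-1}+1)B+\xi,\qquad \xi=i_{t-1}+Y_t-2\ge-1 .$$

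If $\xi\le k$, then $j_t=j_{t-1}+1$ and $i_t=\max\{\xi,0\}$. If $\xi>k$, then $j_{t-1}+1\le j_t\le j_{t-1}+1+\xi$ and $i_t\le \xi$. Define $I_0=0$ and $I_t=\max\{0,I_{t-1}+Y_t-2\}$. By induction $i_t\le I_t$, and

$$0\le\pi_n-nB\le k+B\sum_{t\le n}I_t\mathbf 1_{\{I_t>k\}} .$$

Now $I_t$ is the largest of the sums of the last $l$ increments $Y-2$, for $0\le l\le t$. Since $\mathbb E2^{Y-2}=3/4$,

$$\Pr(I_t\ge y)\le\sum_{l\ge1}(3/4)^l2^{-y}=3\cdot2^{-y}\qquad(y\ge1).$$

Hence $\mathbb E(\pi_n-nB)\le k+O(nBk2^{-k})=o(n)$. Thus $\pi_n\le n(B+1)$ with probability $1-o(1)$.

Put $\delta_n=\frac128^{-n(B+2)}$. By (7), an interval of length at most $\delta_n$ is compatible with at most one choice of the first $n(B+2)\le m$ digits. If $\pi_n\le n(B+1)$, at least $n$ of these digits are unexposed. The success probability is therefore at most $o(1)+4^{-n}$.

Averaging over the method's random choices, some fixed $a$ satisfies the same bound. Finally, $\delta_n\ge(c/(n\ln\ln n))^n$ for a suitable $c$. □

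For a deterministic method, take $k=0$ in this construction. With positive probability every $Y_t=1$, and then $\pi_n=nB$. The method therefore fails with tolerance $\delta_n$ on some string. Since now $8^B=O(n)$, this gives the lower bound of Theorem 1.

## 5. Quadratic Special Cases

Consider the programs in $\mathcal P$ with rational data, $g$ affine, $f(x)=\frac12x^tQx+c^tx+c_0$, and $S$ given by linear inequalities. We single out two classes:

- $\mathcal B$: the matrix $Q$ is positive definite and $S$ is a unit cube;
- $\mathcal R$: the matrix $Q$ is positive semidefinite of rank one.

The dimension is arbitrary. The objective of (GP) is convex, so we require solvers to return vertices.

A *polynomial method* receives all the data and its budget in unary, and it sees the returned vertices. Outside the solver it runs in polynomial time. By adding a clock, we may assume that its time and budget bounds hold whatever answers it receives.

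THEOREM 4. *Assume NP $\not\subseteq$ P/poly, and let $\mathcal C$ be $\mathcal B$ or $\mathcal R$.*

(1) *For every fixed $n$, the infimum of the tolerances guaranteed on $\mathcal C$ by deterministic polynomial methods with budget $n$ equals $W_n$.*

(2) *For every randomized polynomial method and every large $n$, there are a program in $\mathcal C$ and a solver on which the method, with budget $n$, succeeds with tolerance $(c/(n\ln\ln n))^n$ with probability at most $\varepsilon_n+n^{-2}$. Here $c$ and $\varepsilon_n$ are as in Theorem 3. For infinitely many $n$ the program can be chosen with encoding length $n^{O(1)}$.*

The proof makes the availability of each candidate point depend on the satisfiability of certain formulas. It needs four lemmas. Put

$$\Omega=\{(u,v):1\le v\le\kappa,\ 0\le u\le v\},\qquad E=\{(0,1),(0,\kappa)\}.$$

For every $\lambda$, a point with $u<0$ and $1\le v\le\kappa$ has a smaller value of $u-\lambda v$ than some point of $E$.

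A *scheme* consists of a finite set of *keys* and a set of binary strings of equal length, called *labels*. Each label $z$ has a set $R(z)$ of required keys and a point $y(z)=(u,v)\in\Omega$. Here $u$ is an integer multiple of a common rational unit, and $v=1+(\kappa-1)i/G$ for an integer $i$ and a common integer $G$. Both points of $E$ have labels that require no keys.

The scheme has *size at most* $s$ if the unit has at most $s$ bits and the scheme is given by a Boolean circuit with at most $s$ wires. This circuit recognizes labels and outputs the indicator vector of $R(z)$, the multiple in binary, and $i$ in unary on $G$ wires.

For a set $T$ of keys, let $(\mathrm P_T)$ be the problem of maximizing $u/v$ over the *available* labels, those with $R(z)\subseteq T$. A call to $(\mathrm P_T)$ returns the lexicographically first available label maximizing $u-\lambda v$. Denote that maximum by $M_T(\lambda)$.

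LEMMA 3. *From a scheme and a CNF formula $F_i$ for each key $i$, one can construct in polynomial time a program in $\mathcal C$ with $M=M_T$, where $T=\{i:F_i\text{ is satisfiable}\}$. Given a label $z$ and satisfying assignments of the $F_i$ for $i\in R(z)$, one can compute in polynomial time a vertex at which $(f,g)=y(z)$.*

*Proof.* Build a NAND circuit whose inputs are a string $z$ and one assignment for each formula. It accepts when $z$ is a label and the assignments indexed by $R(z)$ satisfy their formulas. Let $x_1,\dots,x_N$ be its wires, and call $x\in\{0,1\}^N$ *valid* if it records an accepting computation.

There are affine functions $u(x)$ and $g(x)$ with $(u(x),g(x))=y(z)$ at valid points. Because $v$ is encoded in unary, $1\le g\le\kappa$ on $[0,1]^N$. Let $\Lambda$ exceed the sum of the absolute values of the coefficients of $u$. A valid point for $z$ is obtained by setting the assignments outside $R(z)$ to zero and evaluating the circuit.

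*The class $\mathcal B$.* For a gate with inputs $a,b$ and output $1-e$, use the penalty $ab-2(a+b)e+3e$ of Rosenberg (1975). Let $\Pi$ be the sum of these penalties and $1-x_{\rm out}$. It is zero at valid vertices and at least one at the others. Put

$$f=u-\Lambda\Pi+\Lambda'\sum_j(x_j^2-x_j),$$

with $\Lambda'$ large enough to make the Hessian positive definite by diagonal dominance. Then (GP) is maximized at a vertex of the cube. Invalid vertices have $f<0$ and are beaten by a point of $E$. Thus $M=M_T$.

*The class $\mathcal R$.* We adapt the penalty of Pardalos and Vavasis (1991). Express validity by clauses without repeated variables. Require $x\in[0,1]^N$, with the literals of each clause summing to at least one. Put $\sigma_j=\sum_{i<j}4^ix_i$ and $\beta_j=4^j/3$, and add variables $t_j$ subject to

$$0\le t_j\le\beta_j,\qquad t_j\ge \sigma_j-\beta_j(1-x_j).$$

These constraints define $S$. Let

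$$\Pi=\sum_j(16^jx_j+2\cdot4^jt_j)-\Big(\sum_j4^jx_j\Big)^2 .$$

A valid $x$, together with $t_j=x_j\sigma_j$, is a vertex of $S$ at which $\Pi=0$. At any point of $S$ we have $t_j\ge x_j\sigma_j-\beta_jx_j(1-x_j)$. Expanding the square gives

$$\Pi\ge\tfrac13\sum_j16^jx_j(1-x_j)\ge d,$$

where $d$ is the $\ell_1$ distance from $x$ to a nearest binary vector $\bar x$.

Set $\bar\lambda=\kappa G/(\kappa-1)$ and $f=u-(\Lambda+\kappa\bar\lambda)\Pi$. Its Hessian is positive semidefinite of rank one. We must show that $f-\lambda g\le M_T(\lambda)$ on $S$.

Comparison with $E$ shows that $M_T$ has slope $-1$ on $[\bar\lambda,\infty)$ and slope $-\kappa$ on $(-\infty,-\bar\lambda]$. Since $1\le g\le\kappa$, it suffices to consider $|\lambda|\le\bar\lambda$. If $d\ge1$, then $f<0$ and the inequality holds. If $d<1$, then $\bar x$ satisfies every clause and is valid. Hence

$$u(x)-\lambda g(x)\le M_T(\lambda)+(\Lambda+\kappa\bar\lambda)d,$$

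and the inequality holds again.

In both cases $M=M_T$ implies $0\le\lambda^*\le1$. □

The next lemma is a standard use of the minimax theorem; compare Lipton and Young (1994) and Impagliazzo (1995). Formulas are encoded as binary strings, with padding allowed.

LEMMA 4. *Assume NP $\not\subseteq$ P/poly. For every $b\ge1$ there are infinitely many $s$ with the following property. There are distributions $D_0$ on unsatisfiable and $D_1$ on satisfiable formulas of length $s$ under which the acceptance probabilities of every circuit of size at most $s^b$ differ by at most $s^{-b}$.*

*Proof.* Suppose this fails for all large $s$. Let one player choose a satisfiable and an unsatisfiable formula, and let the other choose a circuit of size at most $s^b$ or its negation. By the minimax theorem, some random circuit accepts every satisfiable formula with probability at least $s^{-b}$ greater than it accepts any unsatisfiable one.

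By Hoeffding's inequality, some sample of $O(s^{2b+1})$ circuits estimates all $2^s$ acceptance probabilities to within $s^{-b}/3$. A threshold on this sample decides satisfiability with polynomial size, a contradiction. □

We now remove the method's access to the data, by a simulation and hybrid argument of the kind used for zero-knowledge proofs (Goldreich, Micali and Wigderson, 1991).

LEMMA 5. *Assume NP $\not\subseteq$ P/poly, and let $A$ be a polynomial method, possibly randomized. The following holds for infinitely many $s$. Take any scheme of size at most $s$, any budget $n\le s$, and any rational tolerance of at most $s$ bits. Then there is a randomized procedure $A'$, independent of $T$, which makes at most $n$ calls to $(\mathrm P_T)$ and has this property: for each $T$ with at most $s$ available labels, some program in $\mathcal C$ of length $s^{O(1)}$ and some solver satisfy*

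$$\Pr(A\text{ succeeds})\le\Pr(A'\text{ succeeds on }(\mathrm P_T))+1/s .$$

*Proof.* Apply Lemma 4 with a sufficiently large $b\ge2$, depending on $A$. The procedure $A'$ draws *every* $F_i$ independently from $D_1$ and finds a satisfying assignment for each. It then runs $A$ on the program of Lemma 3.

When $A$ makes a call, $A'$ makes the same call to $(\mathrm P_T)$ and receives a label $z$. It gives $A$ the vertex for $z$ from Lemma 3. At the end it returns the interval returned by $A$. The vertices need not be optimal for the program that $A$ was shown.

Fix $T$, and change the distribution of $F_i$ from $D_1$ to $D_0$ for one key $i\notin T$ at a time. Throughout, judge success against the optimal value of $(\mathrm P_T)$. No assignment of this $F_i$ is ever used, because every returned label has $R(z)\subseteq T$.

Fix the other formulas, the assignments for keys in $T$, and the random bits of $A$. Then success is decided from $F_i$ by a circuit of size at most $s^b$, in which these objects and the list of available labels are built in. Each change therefore alters the success probability by at most $s^{-b}$. There are at most $s$ changes.

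After the last change, the satisfiable formulas are exactly those indexed by $T$. By Lemma 3 the program has $M=M_T$, so the answers are those of a true solver. Averaging over the formulas gives the required program. □

It remains to pass from a finite family to all of $\mathcal P$. Let $h=(\kappa-1)/G$, and let $\Gamma_G$ be the set of points $(ih,1+jh)\in\Omega$ with $i,j$ integers. In the *grid scheme* the labels are the points of $\Gamma_G$, and each point outside $E$ has a key of its own. The problems $(\mathrm P_T)$ then correspond to all sets $X$ with $E\subseteq X\subseteq\Gamma_G$.

The next proof modifies the answers online so that they fit a nearby instance, as in Kerger *et al.* (2024).

LEMMA 6. *Given $n$ and a rational $\eta>0$, the following holds for all large $G$. If a deterministic procedure with budget $n$ succeeds with tolerance $\delta$ on every problem of the grid scheme, then a deterministic blind method with budget $n$ guarantees tolerance $\delta+\eta$ on $\mathcal P$. On $\mathcal C$ this method is polynomial.*

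*Proof.* The procedure is a finite decision tree. An irrational parameter in it can be replaced by a nearby rational one that orders $\Gamma_G$ in the same way. Its output intervals can be shrunk to have rational endpoints, since there are finitely many optimal values and all are rational. So assume that the tree is rational.

Choose a rational point $y_0$ and a rational $\rho>0$ such that the maximum norm ball of radius $\rho$ about $y_0$ lies in $\Omega$. Put $\theta=(3n+1)h/\rho$, which is less than one for large $G$, and let $\psi(y)=(1-\theta)y+\theta y_0$. For $y\in\Omega$, the ball of radius $(3n+1)h$ about $\psi(y)$ lies in $\Omega$.

Given a program in $\mathcal P$, let

$$Y=E\cup\{(f(x),g(x)):x\in S,\ f(x)\ge0\}\subseteq\Omega .$$

Its largest ratio is $\lambda^*$. When the tree asks its $j$th question $\lambda_j$, call the solver and compare the answer with the two points of $E$. This gives a maximizer $y_j$ of $\ell_j(u,v)=u-\lambda_jv$ on $Y$. Round the coordinates of

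$$\psi(y_j)+3(n+1-j)h\,(1,-\operatorname{sgn}\lambda_j)$$

down to the grid, obtaining $\hat y_j\in\Gamma_G$. Answer the tree with the first maximizer of $\ell_j$ in $E\cup\{\hat y_1,\dots,\hat y_j\}$.

For the analysis, let $y_{n+1}\in Y$ have ratio $\lambda^*$, and let $\hat y_{n+1}$ be the rounding of $\psi(y_{n+1})$. For $l>j$, the optimality of $y_j$ gives

$$\frac{\ell_j(\hat y_l)-\ell_j(\psi(y_j))}{h(1+|\lambda_j|)}\le3(n-j)+1<3(n-j)+2\le\frac{\ell_j(\hat y_j)-\ell_j(\psi(y_j))}{h(1+|\lambda_j|)} .$$

Thus all the answers are correct for the single set $X$ consisting of $E$ and all the $\hat y_j$, including $\hat y_{n+1}$.

Each $\hat y_j$ is within $O(nh)$ of $y_j$, and $u/v$ is Lipschitz on $\Omega$. For large $G$, the largest ratio in $X$ is therefore within $\eta/2$ of $\lambda^*$. Return the tree's interval, enlarged by $\eta/2$ on each side. This method uses only a fixed finite table and a bounded number of rational operations. □

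*Proof of Theorem 4.* (1) Fix $\eta$, and take $G$ from Lemma 6. A blind method for $\mathcal P$ works on each grid problem, regarded as a linear fractional program on the convex hull of $X$. By Lemma 6, polynomial methods therefore come arbitrarily close to $W_n$.

Conversely, suppose that a deterministic polynomial method guarantees tolerance $\delta$ on $\mathcal C$. Increasing $\delta$ slightly, we may assume that it is rational. Apply Lemma 5 to the grid scheme, with a sufficiently large $s>2^{|\Gamma_G|}$. The resulting procedure fails on each grid problem with probability at most $1/s$. Some fixed outcome of its random choices therefore succeeds on all of them. Lemma 6 gives $W_n\le\delta+\eta$, and $\eta$ is arbitrary.

(2) In the construction of Section 4, take as keys the pairs $(i,a)$ with $1\le i\le m$ and $a\in\{0,1,2,3\}$. The label $(p,\pm,a_1,\dots,a_p)$, for marked $p\le m$, has the point (6) and requires the keys $(i,a_i)$ for $i\le p$. The labels of level zero give $E$. For $T=\{(i,a_i):i\le m\}$, the problem $(\mathrm P_T)$ is the one associated with the string $a$ in Theorem 3.

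The size of this scheme, the number of available labels, and the bit length of $\delta_n$ are all $n(\ln n)^{O(1)}$. They are at most $n^2$ for large $n$. Apply Lemma 5 with $s\ge n^2$.

The proof of Theorem 3 allowed the labels to be reported. Hence, on some such $T$, the procedure $A'$ succeeds with tolerance $\delta_n$ with probability at most $\varepsilon_n$. Lemma 5 now gives the stated bound. For the assertion on encoding length, take $n=\lfloor\sqrt s\rfloor$ for each of the infinitely many admissible $s$. □

These results can be restated as counts of subproblems. Let $L=\ln(1/\delta)\to\infty$. The least budget for tolerance $\delta$ is

$$\frac{L}{\ln L-\ln\ln L+O(1)}$$

for deterministic methods. For randomized methods with success probability at least $1/2$, it is

$$\frac{L}{\ln L-\ln\ln L+\ln\ln\ln L+O(1)} .$$

Both formulas hold for blind methods on $\mathcal P$. If NP $\not\subseteq$ P/poly, they also hold for polynomial methods on $\mathcal B$ and on $\mathcal R$. Randomization thus saves an unbounded number of subproblems, though a vanishing fraction of the total. No gain at practical tolerances is claimed.

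Three features of Theorem 4 should be kept in mind. First, some complexity hypothesis is needed, since no calls would be required if P = NP. Second, the solver is restricted to (GP). A solver for arbitrary larger quadratic programs could evaluate $M$ on a whole grid in one call, using a product of copies of $S$. Third, the tolerance is absolute, and the numerators in Lemma 3 may be very negative away from the optimum. There is thus no conflict with approximation schemes that measure error relative to the range of the objective (Vavasis, 1992).
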